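# Beyond Independent Blocks: Lower Bounds for Time-Varying Kernelized Bandits at the Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying kernelized bandits, a learner uses noisy evaluations to maximize a sequence of $T$ functions whose total variation is at most $\Delta$. For the Matérn-$\nu$ kernel in dimension $d\le\nu$, with variation measured in the RKHS norm, Cai and Scarlett proved a regret lower bound of $\Omega(\Delta^{1/3}T^{2/3})$ by concatenating stationary problems. We show that at $\nu=d$ this is not the order of the minimax regret: every algorithm loses a further factor of $(\log\log(T/\Delta))^{1/6}$. When variation is measured in the $C^d$ norm, the further factor is $(\log (T/\Delta))^{1/3-o(1)}$, for every $\nu$. In one dimension, the usual reduction to stationary problems provably cannot give either bound. Our instances build bumps at many scales simultaneously and make each one expensive to search for while it grows. We do not prove matching upper bounds.

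## 1 Introduction

Kernelized bandits model the sequential maximization of an unknown function that has bounded norm in a reproducing kernel Hilbert space (RKHS). If the function changes over time, sublinear regret requires a limit on those changes. The standard limit is

$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\dagger\le\Delta \tag{1}$$

for some norm $\|\cdot\|_\dagger$. We work with the Matérn-$\nu$ kernel $k$ on $[0,1]^d$, and our main interest is the RKHS norm ($\dagger=k$). We also treat the $C^d$ norm, which for $d=1$ is the Lipschitz norm. For $\nu>d$ it lies between the $\ell_\infty$ and RKHS norms, up to constants.

**Existing Lower Bounds.** For $\dagger=k$, Cai and Scarlett (2025, Theorem 3) obtained the lower bound $\Omega(\Delta^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}})$ when $\nu\le d$, and $\Omega(\Delta^{1/3}T^{2/3})$ when $\nu\ge d$. They cut time into blocks and hide an independent bump in each.

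A short calculation explains the two cases. A bump of height $\epsilon$ and width $1/n$ has norm of order $\epsilon n^\nu$, and stays hidden for about $n^d/\epsilon^2$ rounds. Forcing regret $T\epsilon$ in this way uses variation of order

$$T\epsilon^3n^{\nu-d}. \tag{2}$$

Narrow bumps are best when $\nu<d$, and wide ones when $\nu>d$. At $\nu=d$, every width gives the same bound.

**Contributions.** We show that this tie can be exploited by using many widths together. At $\nu=d$ we improve the lower bound by an unbounded factor, without changing the model. For $\nu>d$, we show that the constant in front of $\Delta^{1/3}T^{2/3}$ must diverge as $\nu\downarrow d$. Under $C^d$ variation the same tie occurs for every $\nu$, and the gain is a power of $\log(T/\Delta)$. Table 1 summarizes the bounds.

| | $C^d$ variation, $\nu>d$ | RKHS variation, $\nu=d$ |
|---|---|---|
| Upper bound (Iwazaki and Takeno, 2025) | $\widetilde O\big(\Delta^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}\big)$ | $\widetilde O(\Delta^{1/4}T^{3/4})$ |
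| Lower bound (Cai and Scarlett, 2025) | $\Omega(\Delta^{1/3}T^{2/3})$ | $\Omega(\Delta^{1/3}T^{2/3})$ |
| Lower bound (this paper) | $\Omega\big(\Delta^{1/3}T^{2/3}(\tfrac{\log\rho}{\log\log\rho})^{1/3}\big)$ | $\Omega\big(\Delta^{1/3}T^{2/3}(\log\log\rho)^{1/6}\big)$ |

*Table 1: Regret bounds, with $\rho=T/\Delta$. Where an earlier bound was stated for another norm, it transfers by comparing the norms.*

## 2 Related Work

**Finite-Arm and Linear Bandits.** The block argument for variation budgets was used for finitely many arms by Besbes et al. (2014), and for linear bandits by Cheung et al. (2022). The latter construction benefits from the fact that changing $J$ coordinates at once costs only $\sqrt J$ in Euclidean norm. We use the same saving across spatial scales.

**Kernelized and Continuum-Armed Bandits.** Upper bounds under drift were given by Zhou and Shroff (2021) and Hong et al. (2023). Iwazaki and Takeno (2025) settled $\ell_\infty$ variation up to logarithmic factors. Later lower bounds for Lipschitz rewards (Nguyen et al., 2025; Akhtar et al., 2026) also concatenate blocks, with one spatial scale in each construction.

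**Lower Bounds for Stationary Kernelized Bandits.** Hidden bumps give the $\Omega(T^{\frac{\nu+d}{2\nu+d}})$ bound of Scarlett et al. (2017). Our compactly supported bumps follow Bull (2011), and our change of measure is that of Auer et al. (2002). For $\nu<2$, Ma and Scarlett (2026) match the stationary lower bound without logarithmic factors.

**Multi-Scale Lower Bounds.** Dekel et al. (2014) use many time scales in a lower bound for bandits with switching costs. Li et al. (2019) obtain extra logarithmic factors in linear bandits from changing action sets. Our action set is fixed, so steering the learner's queries has to be paid for out of the budget (1).

## 3 Problem Setup

Let $D=[0,1]^d$, and let $k$ be the Matérn kernel with smoothness $\nu$ and length-scale $\ell$. The functions $f_1,\dots,f_T$ are fixed before play begins. They satisfy $\|f_t\|_k\le B$ and (1), where $\|\cdot\|_\dagger$ is one of the following:

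- the RKHS norm $\|\cdot\|_k$;
- the norm $\|h\|_{C^d}=\max_{|\alpha|\le d}\|\partial^\alpha h\|_\infty$.

In round $t$, the learner selects $x_t\in D$ and observes $f_t(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in D}f_t(x)-f_t(x_t)\Big).$$

The minimax regret $R^*_\dagger(T,\Delta)$ is the infimum over algorithms of the supremum of $\mathbb E[R_T]$ over admissible sequences. Algorithms may randomize and know all parameters. We regard $(d,B,\sigma,\ell)$ as positive constants.

## 4 Main Results

### 4.1 Theorem Statements

Throughout, $\Delta\ge1$ and $\rho=T/\Delta$.

**Theorem 1 (Limited $C^d$-Norm Variation).** *For every $\nu>0$ there are $c,\rho_0>0$, depending only on $(d,B,\sigma,\ell,\nu)$, such that whenever $\rho\ge\rho_0$,*

$$R^*_{C^d}(T,\Delta)\ge c\,\Delta^{1/3}T^{2/3}\Big(\frac{\log\rho}{\log\log\rho}\Big)^{1/3}.$$

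**Theorem 2 (Limited RKHS Norm Variation).** *There are $c,Q_0>0$, depending only on $(d,B,\sigma,\ell)$, with the following property. Let $\nu\in[d,d+1]$ and $Q=\min\{\log\rho,\frac1{\nu-d}\}$, where $1/0=\infty$. If $Q\ge Q_0$, then*

$$R^*_k(T,\Delta)\ge c\,\Delta^{1/3}T^{2/3}(\log Q)^{1/6}.$$

*In particular, for $\nu=d$,*

$$R^*_k(T,\Delta)=\Omega\Big(\Delta^{1/3}T^{2/3}\big(\log\log (T/\Delta)\big)^{1/6}\Big).$$

### 4.2 Comparisons to Upper Bounds

**Possible upper bounds.** Cai and Scarlett ask whether $\Delta^{1/3}T^{2/3}$ is tight up to logarithmic factors for finite $\nu\ge d$. We do not answer that question, but we show that the allowance for extra factors is needed. An $O(\Delta^{1/3}T^{2/3})$ guarantee is impossible at $\nu=d$. For $\nu>d$, the constant in any such guarantee is $\Omega\big((\log\frac1{\nu-d})^{1/6}\big)$ as $\nu\downarrow d$.

**Reductions to stationary problems.** Take $d=1$, with $\nu=1$ in the RKHS case. Let $S(\tau,b)$ be the stationary minimax regret over $\tau$ rounds when additionally $\|f\|_\dagger\le b$. The block argument with $L$ blocks yields the lower bound $L\cdot S(T/L,\Delta/(2L))$.

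Restricting to a grid of spacing $1/m$ loses $O(b/m)$ per round. This is immediate for $C^1$, and follows from the interpolation estimate of Ma and Scarlett (2026) for $\nu=1$. On that grid, MOSS has regret $O(\sqrt{m\tau})$ when $m=O(\tau)$ (Lattimore and Szepesvári, 2020, Theorem 9.1).

Taking $m=\lceil(b^2\tau)^{1/3}\rceil$, or using the trivial bound $2b\tau$ when $b^2\tau<1$, gives $S(\tau,b)=O(b^{1/3}\tau^{2/3})$ for $b\le\tau$. Hence

$$L\cdot S\big(T/L,\Delta/(2L)\big)=O(\Delta^{1/3}T^{2/3})\qquad\text{for every }L.$$

Both theorems therefore exceed what this reduction can give, even with an exact stationary lower bound.

**Constant budgets.** For $\nu=d=1$, the stationary minimax regret is $\Theta(T^{2/3})$. The earlier lower bound with $\Delta=1$ has the same order. Theorem 2 shows that a constant amount of RKHS variation already raises the order of the regret.

### 4.3 Outline of Proofs

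We use $J$ levels, each with its own bump width. In each round one level is *open*, and the learner must find that level's bump. Each level is open for a fraction $1/J$ of the time. The bumps of all levels grow simultaneously, ahead of their turns. Compared with changing them separately, this saves a factor $\sqrt J$ in a Hilbert norm and a factor $J$ in $C^d$.

The difficulty is that a search for a wide bump could also uncover the narrow bumps that are still growing. We therefore subtract a periodic *mask* at each level finer than the open one. The mask vanishes at all candidate centres of the wider bumps, and lowers the function wherever its own bump might be. The masks add up, so a query that is informative about several levels pays for each of them.

**Outline for Theorem 1.** In $C^d$, a mask costs about as much as one bump of the preceding level. A ratio of $\log\rho$ between successive widths makes the masks affordable, and leaves room for $J\asymp\log\rho/\log\log\rho$ levels. By (2), saving a factor $J$ in variation gains $J^{1/3}$ in regret.

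**Outline for Theorem 2.** In the RKHS norm with $\nu=d$, a mask of frequency $n$ costs $n^{3d/2}$, while a bump costs $n^d$. We therefore square the frequency at each level, which leaves $J\asymp\log\log\rho$ levels. The saving of $\sqrt J$ gains $J^{1/6}$ in regret.

## 5 Open Problems

(i) *Is $(\log\log\rho)^{1/6}$ the exact factor at $\nu=d$?* We conjecture that it is, because masks appear too expensive to separate scales that are closer together. This is only a heuristic.

(ii) *What is the exact factor under $C^d$ variation?* We do not know whether the exponent $1/3$ in Theorem 1 is optimal, even for $d=1$.

## 6 Conclusion

At the smoothness where the two cases of Cai and Scarlett's bound meet, independent stationary blocks do not capture the order of the minimax regret. A drifting function can share its variation budget across scales while preventing the learner from sharing its exploration.

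# Appendix

## A Note on Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $(d,B,\sigma,\ell,\nu)$. These constants, and all thresholds on $\rho$, can be chosen uniformly for $\nu$ in a compact subinterval of $(0,\infty)$. Logarithms are natural unless a base is shown.

## B Tools for Proving the Lower Bounds

### B.1 Bumps, Lids and Masks

Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and has support inside $(-\frac12,\frac12)^d$. Let $J\ge1$, and let $n_0,\dots,n_J$ be powers of two with

$$n_0\ge8,\qquad n_j\ge8n_{j-1}. \tag{3}$$

For level $j\in\{1,\dots,J\}$, divide $D$ into $n_{j-1}^d$ cubic cells of side $1/n_{j-1}$, and define the following.

- The **sites** $\mathcal Z_j$ are the points $z\in n_j^{-1}\mathbb Z^d$ such that $n_{j-1}(z-c)\in[-\frac18,\frac18)^d$ for some cell centre $c=c(z)$. Each cell contains equally many sites. There are $M_j=(n_j/4)^d\ge16$ in total.
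- The **bump** at $z$ is $g_{j,z}(x)=\phi(n_j(x-z))$. Its support is $S_{j,z}$. These supports are disjoint within a level, and we write $U_j=\bigcup_{z}S_{j,z}$.
- The **lid** over $z$ is $h_{j,z}(x)=\phi(n_{j-1}(x-c(z)))$.
- The **mask** is $\chi_j(x)=\sum_c\phi(n_{j-1}(x-c))$, summed over all cell centres.

**Lemma 1.** *For every level $j$:*

*(a) $h_{j,z}=1$ on $S_{j,z}$, and $\chi_j=1$ on $U_j$.*

*(b) $\chi_j=0$ on $\mathcal Z_i$ for all $i<j$.*

*(c) If $Z$ is uniform on $\mathcal Z_j$, then $\mathbb E[h_{j,Z}(x)]\le n_{j-1}^{-d}$ for all $x$.*

*(d) $\|g_{j,z}\|_{C^d}\lesssim n_j^d$, and $\|h_{j,z}\|_{C^d},\|\chi_j\|_{C^d}\lesssim n_{j-1}^d$.*

*(e) $\|g_{j,z}\|_k\lesssim n_j^\nu$, and $\|h_{j,z}\|_k,\|\chi_j\|_k\lesssim n_{j-1}^{\nu+d/2}$.*

*Proof.* (a) If $x\in S_{j,z}$, then $n_{j-1}\|x-c(z)\|_\infty\le\frac18+\frac1{16}<\frac14$.

(b) Since $n_i$ divides $n_{j-1}$, each point of $\mathcal Z_i$ is a corner of a level-$j$ cell. The mask vanishes at such corners.

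(c) The cell of $Z$ is uniform, and lids of different cells have disjoint supports.

(d) This follows by differentiation, using disjointness of supports for $\chi_j$.

(e) Put $s=\nu+d/2$. The Matérn spectral density is comparable to $(1+\|\omega\|^2)^{-s}$, with constants continuous in $\nu$. Its RKHS norm on $\mathbb R^d$ is therefore equivalent to the Sobolev norm $\|\cdot\|_{H^s}$, and restriction to $D$ does not increase the RKHS norm (Wendland, 2004, Chapter 10).

Suppose that $u$ has support of volume at most $v$, and that $\|\partial^\alpha u\|_\infty\lesssim n^{|\alpha|}$ for $|\alpha|\le m=\lceil s\rceil$, where $n\ge1$. Hölder's inequality in the Fourier domain gives

$$\|u\|_{H^s}\le\|u\|_{L^2}^{1-s/m}\|u\|_{H^m}^{s/m}\lesssim n^s\sqrt v .$$

Apply this with $(n,v)=(n_j,n_j^{-d})$ for bumps, and with $(n,v)=(n_{j-1},1)$ for lids and masks. ∎

### B.2 The Time-Varying Instance

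Fix an integer $\theta\ge1$ and set

$$\epsilon=\frac{\sigma}{2\sqrt\theta},\qquad \tau_j=\theta M_j,\qquad m_j=\frac{M_j}{M_1}.$$

Then $m_1=1$, and each $m_j$ divides $m_{j+1}$.

**Schedule.** Time is divided into *cycles* $u=1,2,\dots$. Cycle $u$ contains one *phase* of $\tau_j$ rounds for each level $j$ such that $m_j$ divides $u$, in increasing order of $j$. These levels form an initial segment of $\{1,\dots,J\}$.

A *period* consists of $m_J$ cycles. It contains $M_J/M_j$ phases of level $j$, and so lasts $J\theta M_J$ rounds. Assume that

$$J\theta M_J\le T. \tag{4}$$

We run as many complete periods as fit. They occupy $T'\ge T/2$ rounds, and the function stays constant afterwards.

**Functions.** Draw independent uniform sites $Z_{j,q}\in\mathcal Z_j$ for all $j$ and all $q\ge0$. For cycle $u$ and level $j$, let $q=\lceil u/m_j\rceil$ and $a=u/m_j-(q-1)\in(0,1]$, and set

$$p_{j,u}=a\,g_{j,Z_{j,q}}+(1-a)\,g_{j,Z_{j,q-1}}.$$

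Thus each bump fades in over $m_j$ cycles while its predecessor fades out. When the cycle is clear, we write $Z_j$ for $Z_{j,\lceil u/m_j\rceil}$.

For a round $t$ in the level-$i$ phase of cycle $u$, define

$$f_t=\epsilon\Big(\sum_{j=1}^Jp_{j,u}-\sum_{j<i}h_{j,Z_j}-2\sum_{j>i}\chi_j\Big). \tag{5}$$

The lids suppress bumps that have already had their turn. The sequence does not depend on the learner's actions.

### B.3 Regret of the Instance

**Lemma 2.** *For every algorithm there is a random variable $Y$ such that $Y\le R_T$, $Y\le\epsilon T'$ and $\mathbb E[Y]\ge\epsilon T'/4$.*

*Proof.* **Step 1: Regret in one round.** Consider a round in the level-$i$ phase of cycle $u$. For $j\le i$, $m_j$ divides $u$, so $p_{j,u}=g_{j,Z_j}$. By Lemma 1(a),

$$p_{j,u}-h_{j,Z_j}\le0\quad(j<i),\qquad p_{j,u}-2\chi_j\le-\mathbf 1_{U_j}\quad(j>i).$$

Hence, for all $x$,

$$f_t(x)\le\epsilon\Big(\mathbf 1\{x\in S_{i,Z_i}\}-\sum_{j>i}\mathbf 1\{x\in U_j\}\Big).$$

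By Lemma 1(b), $f_t(Z_i)\ge\epsilon(1-e_t)$, where $e_t=\sum_{j<i}h_{j,Z_j}(Z_i)\ge 0$. Therefore

$$\max_xf_t(x)-f_t(x_t)\ge\epsilon\Big(\mathbf 1\{x_t\notin S_{i,Z_i}\}+\sum_{j>i}\mathbf 1\{x_t\in U_j\}-e_t\Big). \tag{6}$$

Independence of the sites, Lemma 1(c) and (3) give $\mathbb E[e_t]\le\sum_{j\ge1}8^{-j}<\frac14$.

**Step 2: Assigning regret to bumps.** For $q\ge1$, the *life* of $(j,q)$ runs from the start of cycle $(q-1)m_j+1$ to the end of the level-$j$ phase of cycle $qm_j$. We consider the lives within the first $T'$ rounds. They have three properties.

- Lives of the same level are disjoint.
- Every phase in the life of $(j,q)$, except the last, has level less than $j$.
- Before this life, $f_t$ does not depend on $Z_{j,q}$. During it, the only dependence is through the term $\epsilon a\,g_{j,Z_{j,q}}$.

Call a round of this life *relevant* if it is in the last phase or if $x_t\in U_j$. There are at least $\tau_j$ relevant rounds. Among the first $\tau_j$ of them, let $W_{j,q}$ count those with $x_t\notin S_{j,Z_{j,q}}$.

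A counted round in the last phase contributes to the first indicator in (6). Any other counted round contributes to the indicator $\mathbf 1\{x_t\in U_j\}$. No indicator is used twice, and rounds after $T'$ have nonnegative regret. Thus

$$R_T\ge Y:=\epsilon\sum_{j,q}W_{j,q}-\epsilon\sum_{t\le T'}e_t .$$

Each phase ends exactly one life, so $\sum_{j,q}\tau_j=T'$. This gives $Y\le\epsilon T'$. It also shows that the bound on $\mathbb E[Y]$ will follow from $\mathbb E[W_{j,q}]\ge\tau_j/2$.

**Step 3: Finding one bump.** Fix $(j,q)$. Condition on all other sites and on the algorithm's internal randomness.

Let $P_z$ be the law of the history, stopped at the $\tau_j$-th relevant round, when $Z_{j,q}=z$. Let $P_0$ be the corresponding law when the term $\epsilon a\,g_{j,Z_{j,q}}$ is deleted. Relevance depends only on $t$ and $x_t$, so the stopping rule is the same under all these laws.

Let $H_z$ count the queries in $S_{j,z}$ among the first $\tau_j$ relevant rounds. The supports are disjoint, so

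$$\frac1{M_j}\sum_{z}\mathbb E_0[H_z]\le\frac{\tau_j}{M_j}=\theta .$$

Up to the stopping time, the observation means under $P_0$ and $P_z$ differ only in rounds counted by $H_z$, and then by at most $\epsilon$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0\|P_z)\le\frac{\epsilon^2}{2\sigma^2}\mathbb E_0[H_z]=\frac{\mathbb E_0[H_z]}{8\theta}.$$

Since $0\le H_z\le\tau_j$, Pinsker's inequality yields

$$\mathbb E_z[H_z]\le\mathbb E_0[H_z]+\tau_j\sqrt{\frac{\mathbb E_0[H_z]}{16\theta}}.$$

By Jensen's inequality, the average of the right side over $z$ is at most $\theta+\tau_j/4\le\tau_j/2$. As $W_{j,q}=\tau_j-H_{Z_{j,q}}$, the claim follows. ∎

### B.4 Variation of the Instance

Let $Z_j,Z'_j$ be uniform on $\mathcal Z_j$, all independent. Let $\mu_j$ be the largest $\dagger$-norm among the mask and the lids of level $j$. Define

$$\Lambda=\mathbb E\Big\|\sum_{j=1}^J\frac{g_{j,Z_j}-g_{j,Z'_j}}{M_j}\Big\|_\dagger,\qquad \Gamma=\Lambda+6\sum_{j=1}^J\frac{\mu_j}{M_j}. \tag{7}$$

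**Lemma 3.** *The variation $V=\sum_{t<T}\|f_{t+1}-f_t\|_\dagger$ satisfies $\mathbb E[V]\le\dfrac{\sigma T\Gamma}{2J\theta^{3/2}}$.*

*Proof.* By the triangle inequality, we may treat the bumps in (5) separately from the lids and masks.

The bumps change only between cycles. For $u\ge2$ and $q=\lceil u/m_j\rceil$,

$$p_{j,u}-p_{j,u-1}=\frac{g_{j,Z_{j,q}}-g_{j,Z_{j,q-1}}}{m_j}.$$

This also holds in the first cycle of a life, where $p_{j,u-1}=g_{j,Z_{j,q-1}}$. The sum of these increments over $j$ has expected norm $M_1\Lambda$. The bumps therefore cost at most $\epsilon m_JM_1\Lambda=\epsilon M_J\Lambda$ per period in expectation.

Around each level-$j$ phase, the function subtracted at level $j$ passes through the states $2\chi_j$, $0$, $h_{j,Z_j}$, $2\chi_j$, possibly skipping some. It changes at no other time. This costs at most $\epsilon(2+1+3)\mu_j$, and happens $M_J/M_j$ times per period.

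Each period thus costs at most $\epsilon M_J\Gamma$ in expectation. There are at most $T/(J\theta M_J)$ periods, and $\epsilon=\sigma/(2\sqrt\theta)$. ∎

### B.5 A General Lower Bound

Put $\eta=\frac1{12(\nu+d)}$.

**Lemma 4.** *Fix a constant $C_0>0$. Suppose that (3) holds, that $n_J\le\rho^\eta$, and that $\Gamma\le C_0J/A$ for some $A\in[1,J]$. Then, for all sufficiently large $\rho$,*

$$R^*_\dagger(T,\Delta)\gtrsim A^{1/3}\Delta^{1/3}T^{2/3}.$$

*The implied constant and the threshold on $\rho$ may also depend on $C_0$.*

*Proof.* By (3), $8^J\le n_J\le\rho$, so $A\le J\le\log\rho$. Choose

$$\theta=\big\lceil(4\sigma C_0\rho/A)^{2/3}\big\rceil .$$

For large $\rho$, we have $\theta\asymp(\rho/A)^{2/3}$ and $\epsilon\asymp(A/\rho)^{1/3}$. We check the three constraints on the instance.

- *Horizon.* We have $J\theta M_J\lesssim\rho^{2/3+1/12}\log\rho$. Since $\rho\le T$, (4) holds for large $\rho$.
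- *Norm.* Lemma 1(e) gives $\|f_t\|_k\lesssim\epsilon Jn_J^{\nu+d/2}\lesssim\rho^{-1/4}(\log\rho)^{4/3}$. For large $\rho$ this is at most $B$, for every realization of the sites.
- *Variation.* Lemma 3 gives $\mathbb E[V]\le\Delta/8$, so $\mathbb P(V>\Delta)\le\frac18$ by Markov's inequality.

For any algorithm, Lemma 2 now gives

$$\mathbb E\big[R_T\mathbf 1\{V\le\Delta\}\big]\ge\mathbb E[Y]-\epsilon T'\,\mathbb P(V>\Delta)\ge\frac{\epsilon T'}8\ge\frac{\epsilon T}{16}.$$

The event $\{V\le\Delta\}$ depends only on the sites. Hence some fixed admissible sequence has expected regret at least $\epsilon T/16\asymp A^{1/3}\Delta^{1/3}T^{2/3}$. ∎

## C Proofs of Main Results

It remains to choose the frequencies $n_j$ and bound $\Gamma$ for each norm.

### C.1 Proof of Theorem 1 ($C^d$-Norm Variation)

Let $K$ be the power of two in $[\log\rho,2\log\rho)$, and set

$$n_j=K^{j+1},\qquad J=\Big\lfloor\frac{\eta\log\rho}{\log K}\Big\rfloor-1 .$$

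For large $\rho$, (3) holds, $n_J\le\rho^\eta$, $1\le J\le K$, and $J\asymp\log\rho/\log\log\rho$.

By Lemma 1(d),

$$\sum_{j=1}^J\frac{\mu_j}{M_j}\lesssim JK^{-d}\le1 .$$

We next bound $\Lambda$. Each of the $2J$ normalized bumps in (7) has $C^d$ norm $O(1)$. Let $X$ count the pairs of these bumps that have different levels and intersecting supports. Each level supplies two bumps, so no point belongs to more than $2+X$ supports. It follows that $\Lambda\lesssim2+\mathbb E[X]$.

For $i<j$, a level-$j$ support lies in a cube of side at most $1/n_i$. It therefore meets at most $2^d$ of the $M_i$ supports of level $i$. By independence,

$$\mathbb E[X]\le4\sum_{i<j}\frac{2^d}{M_i}\lesssim\frac{J^2}{K^{2d}}\le1 .$$

Thus $\Gamma\lesssim1$, and Lemma 4 with $A=J$ proves the theorem. ∎

### C.2 Proof of Theorem 2 (RKHS Norm Variation)

Set

$$n_j=8^{2^j},\qquad J=\Big\lfloor\log_2\frac{\eta Q}{\log8}\Big\rfloor .$$

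Then $n_j=n_{j-1}^2$, and (3) holds. If $Q_0$ is large enough, then $J\ge1$ and $J\asymp\log Q$. Also $\rho\ge e^{Q_0}$, so we may assume that $\rho$ exceeds the threshold in Lemma 4.

The choice of $J$ ensures $\log n_J\le\eta Q$. The two terms in the definition of $Q$ therefore give

$$n_J\le\rho^\eta,\qquad n_j^{\nu-d}\le e\quad(0\le j\le J).$$

By Lemma 1(e),

$$\frac{\|g_{j,z}\|_k}{M_j}\lesssim n_j^{\nu-d}\lesssim1,\qquad \frac{\mu_j}{M_j}\lesssim\frac{n_{j-1}^{\nu+d/2}}{n_{j-1}^{2d}}\lesssim n_{j-1}^{-d/2}.$$

In particular, $\sum_j\mu_j/M_j\lesssim1$.

The differences $g_{j,Z_j}-g_{j,Z'_j}$ are independent, mean-zero elements of the RKHS, so their inner products across levels have mean zero. Consequently,

$$\Lambda^2\le\mathbb E\Big\|\sum_{j=1}^J\frac{g_{j,Z_j}-g_{j,Z'_j}}{M_j}\Big\|_k^2=\sum_{j=1}^J\frac{\mathbb E\|g_{j,Z_j}-g_{j,Z'_j}\|_k^2}{M_j^2}\lesssim J .$$

Thus $\Gamma\lesssim\sqrt J$. Lemma 4 with $A=\sqrt J$ yields

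$$R^*_k(T,\Delta)\gtrsim J^{1/6}\Delta^{1/3}T^{2/3}\asymp\Delta^{1/3}T^{2/3}(\log Q)^{1/6}.$$

All constants are uniform over $\nu\in[d,d+1]$, which completes the proof. ∎
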